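\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\optm}{\mathrm{OPT}^-}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\rdet}{\rho_{\mathrm{det}}}
\newcommand{\rrand}{\rho_{\mathrm{rand}}}

\title{The Limits of Efficient Policies for Submodular Maximization\\ in the Round-Robin Protocol}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Round-Robin protocol, $n$ agents take turns picking items. Amanatidis, Birmpas, Lazos, Leonardi and Reiffenh\"auser showed that a greedy agent with a $p$-system constraint approximates the best solution available at her first turn within a factor of $n+p$ for monotone submodular objectives, and $4n+4p+2$ for non-monotone ones. We study how far these guarantees can be improved with subexponentially many oracle queries, for general $p$-systems and against adaptive opponents.

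Our main result is that the leading constant $4$ is optimal for deterministic policies when $p=o(n)$ and $n=o(p^2)$. Both ends of this range matter: the optimal deterministic ratio is $p+\Theta(\sqrt{np})$ for $2\le n\le p$, and $n+O(p\sqrt n)$ for $n\ge p^2$. With private randomness, a greedy policy with random discounts achieves the ratio $n+p+\ln(n+p)+o(1)$ in expectation, which is optimal up to a factor of $1+o(1)$ as $n+p\to\infty$. Finally, for $2\le n\le p^2-p+1$, not even a randomized policy beats $n+p-1$, already for additive objectives. In that range the guarantee for monotone objectives cannot be improved by more than $1$.
\end{abstract}

\section{Introduction}

An agent who builds a solution from resources that others also want faces two obstacles. Her optimization problem may be intractable, and the items she needs may be gone before she reaches them. Approximation algorithms address the first obstacle and fair division addresses the second. Much less is known about how the two interact.

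Amanatidis, Birmpas, Lazos, Leonardi and Reiffenh\"auser~\cite{ABLLR} introduced a setting in which both are present. There are $n$ agents who pick items in a fixed cyclic order, and each maximizes a submodular function subject to a $p$-system constraint. The benchmark $\optm$ of an agent is her optimal value on the items left at her first turn. Whatever the others do, a greedy policy secures $\optm/(n+p)$ for a monotone objective. For a non-monotone objective, a policy with two greedy solutions secures $\optm/(4n+4p+2)$, and the authors suspect that more solutions could save a constant factor.

Competition alone forces a ratio of $n$, and computation alone forces a ratio of $p$. This leaves two questions. Must the two losses add up? And is the factor $4$ caused by the policy or by the problem? The single-agent case suggests the policy, since there the ratio $(1+o(1))p$ is achievable deterministically with or without monotonicity~\cite{FHK}. We show that under competition the answer depends on how $n$ compares with $p$ and $p^2$, and on whether the agent has private randomness.

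\medskip\noindent\textbf{Our Contribution.}
Let $\rdet(n,p)$ and $\rrand(n,p)$ be the best ratios that deterministic and randomized policies can guarantee with $2^{o(m)}$ oracle queries, where $m$ is the number of items. The guarantee must hold for all non-negative submodular objectives and all $p$-systems. The opponents may react to the agent's picks but do not see her coins. Table~\ref{tab} summarizes the results. Relative to $n+p$, the optimal deterministic ratio starts at $1$, rises to $4$, and falls back to $1$ as the number of agents grows.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
 & $2\le n\le p$ & $p=o(n)$ and $n=o(p^2)$ & $n\ge p^2$\\
\midrule
Upper bound of \cite{ABLLR} & $4n+4p+2$ & $(4+o(1))\,n$ & $4n+4p+2$\\
$\rdet(n,p)$ & $p+\Theta(\sqrt{np})$ & $(4\pm o(1))\,n$ & $n+O(p\sqrt n)$\\
$\rrand(n,p)$ & $n+p\pm O(\log p)$ & $n+p\pm O(\log n)$ & $n+O(p+\log n)$\\
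\bottomrule
\end{tabular}
\caption{Ratios for non-monotone objectives. Both optimal ratios are always at least $n$.}
\label{tab}
\end{table}

\begin{itemize}
\item \textbf{The factor $4$ can be necessary.} For all $n,p\ge2$ we prove
\[
\rdet(n,p)\ \ge\ \frac{n-1}{1/4+1/p+n/p^2}
\]
(Theorem~\ref{thm:four}). So for $p=o(n)$ and $n=o(p^2)$, the policy of~\cite{ABLLR} is asymptotically optimal among efficient deterministic policies, however many solutions they maintain.

\item \textbf{One opponent already costs $\sqrt p$.} For $2\le n\le p$ we prove $\rdet(n,p)\ge p+\frac14\sqrt{(n-1)p}$ (Theorem~\ref{thm:sqrt}).

\item \textbf{The two losses add up.} For $2\le n\le p^2-p+1$ we prove $\rrand(n,p)\ge n+p-1$, using only the objective $|S|$ (Theorem~\ref{thm:sum}). For additive objectives this is exactly what the greedy policy guarantees.

\item \textbf{Matching policies.} Simultaneous greedy solutions give the deterministic upper bounds in the first two columns (Theorem~\ref{thm:sim}). A policy that plans ahead gives $n+O(p\sqrt n)$ for $n\ge p^2$ (Theorem~\ref{thm:plan}), so the factor $4$ disappears once $p^2=o(n)$. A randomized policy has ratio $(n+p)^{1+1/(n+p-1)}$ for all $n$ and $p$ (Theorem~\ref{thm:rand}).
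\end{itemize}

\medskip\noindent\textbf{Technical Challenges.}
With a non-monotone objective, a pick can lower the value of items that the agent needs later. An online adversary would simply present those items next. Our agent, however, knows the entire objective from the start. She can test any plan against the independence oracle, pick in any order, and discard items at the end. The constraint must therefore confine her to the items she has damaged, stay consistent with all earlier answers, and still be a $p$-system.

We let the oracle accept every plan of moderate size until her picks determine which items are damaged. The accepted plans remain feasible, but there are few of them, so the opponents can keep her from carrying out any one. New plans are accepted only if they consist essentially of damaged items and one old plan. The $p$-system property forces an allowance of other items, about $n/p^2$ per useful pick, which explains the transition at $n\approx p^2$. For small $n$ there is a further difficulty, as the agent can afford to start over many times. The second construction makes her pay either for the damage or for the delay.

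\medskip\noindent\textbf{Related Work.}
The closest work is~\cite{ABLLR}. Besides the guarantees above, it proves that improving on the greedy policy by a factor of $1+\varepsilon$, whenever this is possible, is NP-hard. That result compares policies instance by instance and does not bound the worst-case ratio. We know of no earlier lower bound on this ratio beyond $n$ and those inherited from the single-agent problem.

For one agent, the greedy algorithm has ratio $p+1$ on monotone objectives~\cite{FNW}. Badanidiyuru and Vondr\'ak~\cite{BV} proved an oracle lower bound of $p$, and Feldman, Harshaw and Karbasi~\cite{FHK} proved $1/(1-e^{-1/p})$. Hiding a large feasible set from the oracle, as we do, is the standard method behind such bounds. For non-monotone objectives, simultaneous greedy solutions~\cite{AKS,FHK,Han} give $p+O(\sqrt p)$. Aggarwal~\cite{Agg} recently obtained $p+(1+o(1))\ln p$, even in one random-order pass, with algorithms that also modify greedy scores. These results involve no opponents.

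The constant $1/4$ is familiar from maximum directed cuts, where it is tight even for acyclic digraphs~\cite{ABGLS}. Lemma~\ref{lem:skeleton} is a weighted form of that fact. The same constant is tight for online non-monotone submodular welfare~\cite{GNS}, where items arrive in an order that the algorithm does not control. Our opponents use the potential method of Erd\H{o}s and Selfridge~\cite{ES} and Beck~\cite{Beck}. Our randomized policy borrows the perturbation and threshold argument of online matching~\cite{KVV,AGKM,DJK}.

\section{Preliminaries}

Let $M$ be a set of $m$ items. Objectives $f:2^M\to\mathbb R_{\ge0}$ are submodular and satisfy $f(\emptyset)=0$. We write $f(e\mid S)=f(S\cup\{e\})-f(S)$. Every submodular function satisfies
\begin{equation}\label{eq:sub}
f(S\cup T)\le f(S)+\sum_{e\in T\setminus S}f(e\mid S).
\end{equation}

\begin{lemma}[{Buchbinder et al.~\cite[Lemma 2.2]{BFNS}}]\label{lem:sample}
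Let $g$ be non-negative and submodular. If a random set $X$ contains each item with probability at most $\tau$, not necessarily independently, then $\E\,g(X)\ge(1-\tau)g(\emptyset)$.
\end{lemma}

A constraint is a nonempty family $\cI\subseteq2^M$ of \emph{feasible} sets that is closed under taking subsets. Throughout, $p$ is a positive integer.

\begin{definition}
For $S,T\in\cI$, we say that $S$ \emph{blocks} $T$ if $S\cup\{e\}\notin\cI$ for all $e\in T\setminus S$. The constraint is a \emph{$p$-system} if $|T|\le p|S|$ whenever $S$ blocks $T$.
\end{definition}

This is equivalent to the usual requirement that the maximal feasible subsets of any set differ in size by a factor of at most $p$, since $S$ blocks $T$ exactly when $S$ is maximal in $S\cup T$.

\subsection{The Protocol and the Ratio of a Policy}

The protocol of~\cite{ABLLR} lasts $\lceil m/n\rceil$ rounds. In each round the $n$ agents, in a fixed order, each take one available item or pass. We follow one of them, \emph{the agent}, and call the others \emph{the opponents}. The agent knows $n$ and $p$, observes all picks, and has a value oracle for $f$ and an independence oracle for $\cI$. Her picks need not form a feasible set. At the end she outputs a subset $S$ of them, and an infeasible output is worth $0$.

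Let $M^-$ be the set of items available at her first turn, and let $\optm=\max\{f(T):T\in\cI,\ T\subseteq M^-\}$.

\begin{definition}
A policy has \emph{ratio} $\rho$ if its expected value is at least $\optm/\rho$ for every objective, $p$-system, position in the order, and behavior of the opponents. The opponents know the instance and the policy and observe all picks, but not the agent's coins. A policy is \emph{efficient} if, for fixed $n$ and $p$, it makes $2^{o(m)}$ queries in every run. The infima of the ratios of efficient deterministic and randomized policies are $\rdet(n,p)$ and $\rrand(n,p)$.
\end{definition}

The objective $|S|$ with no constraint shows that $\rdet\ge\rrand\ge n$. All policies that we design make polynomially many queries.

\subsection{Two Tools for the Adversary}

In our lower bounds the agent moves first and knows $f$, so ``query'' means independence query. Within these proofs, $o(\cdot)$ refers to $m\to\infty$ with all other parameters fixed. Opponents without a prescribed pick take the first available item. They can thus be viewed as unconstrained greedy agents with objective $|S|$ who break ties adversarially.

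Against a deterministic policy we choose the answers and the opponents' picks during the run, and afterwards exhibit a $p$-system consistent with all answers. On that fixed instance, against opponents who repeat their picks, the policy repeats the run. The first tool keeps the rejected sets infeasible.

\begin{lemma}\label{lem:hit}
Fix $\delta>0$. For any family of $2^{o(m)}$ subsets of $M$, each of size at least $\delta m$, some set of $o(m)$ items meets every member.
\end{lemma}
\begin{proof}
Some item lies in at least a $\delta$ fraction of the members not yet met. Repeatedly choosing such an item meets all $N$ members within $1+(\ln N)/\delta$ steps.
\end{proof}

The second tool keeps the agent from collecting the accepted sets.

\begin{lemma}\label{lem:defend}
Fix $n\ge2$. Let $W$ be a set of items available at some turn of the agent, and let $\cP$ be a nonempty family of $2^{o(m)}$ subsets of $W$. The opponents can ensure that she takes at most $|P|/n+o(m)$ items from each $P\in\cP$. For this they use only the $n-1$ picks following each of her picks in $W$; their other picks are arbitrary.
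\end{lemma}
\begin{proof}
Put $b=n-1$ and $\mu=\sqrt{(1+\ln|\cP|)/m}=o(1)$. If the agent has taken $x_P$ items of $P$ and the opponents $z_P$, give $P$ the weight $(1+b\mu)^{x_P}(1-\mu)^{z_P}$. Let $\Phi$ be the total weight. The weight of an item is the total weight of the sets containing it. After each pick of the agent in $W$, each opponent takes an available item of $W$ of largest current weight.

Consider two consecutive picks of the agent in $W$, and let $w$ be the weight of the second item when she takes it. In between, this item is available and weights do not increase. Hence each of the $b$ replies lowers $\Phi$ by at least $\mu w$, while her pick raises it by $b\mu w$. It follows that $\Phi\le(1+b\mu)|\cP|$ throughout.

Set $\alpha=\ln(1+b\mu)$ and $\beta=-\ln(1-\mu)\ge\mu$. Since $z_P\le|P|-x_P$, taking logarithms gives
\[
x_P\le\frac{\beta}{\alpha+\beta}|P|+\frac{\alpha+\ln|\cP|}{\alpha+\beta}
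\le\Big(\frac1n+O(\mu)\Big)|P|+1+\mu m.\qedhere
\]
\end{proof}

\section{The Near-Optimality of Greedy Policies for Monotone Objectives}

We begin with the simplest construction. It introduces an idea used again later: the constraint leaves the agent room to extend her solution, but only with items that the opponents have taken.

\begin{theorem}\label{thm:sum}
For $2\le n\le p^2-p+1$, every efficient randomized policy has ratio at least $n+p-1$, even for the objective $f(S)=|S|$.
\end{theorem}
\begin{proof}
Let $k$ be a large multiple of $n$, and split $m=(n+p-1)k\le p^2k$ items into groups of size $n$. Let $\cJ$ consist of the sets that have at most $pk$ items and meet at most $k$ groups.

We claim that $\cI_O=\cJ\cup2^O$ is a $p$-system for every $O\subseteq M$. Let $S$ block $T$. As $|T|\le p^2k$, we may assume $|S|<pk$. If $S$ meets fewer than $k$ groups, any item can be added to it, so $T\subseteq S$. Otherwise $|S|\ge k$, which settles the case $T\in\cJ$. So let $T\subseteq O$. If $S\subseteq O$, then $T\subseteq S$. If not, then $S\in\cJ$ meets exactly $k$ groups, and any item of these groups can be added to it. Hence
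\[
|T|\le|S|+m-nk=|S|+(p-1)k\le p|S|.
\]

Whenever the agent picks an item, the opponents empty its group. She gets at most one item per group, so an output in $\cJ$ has value at most $k$.

Fix $\varepsilon\in(0,1)$, and put each item into $O$ independently with probability $1-\varepsilon$. Fix the agent's coins and consider her run with the constraint $\cJ$, which does not depend on $O$. Count the output as a query. A set outside $\cJ$ has more than $k$ items, so the probability that some rejected query lies in $O$ is at most $2^{o(m)}(1-\varepsilon)^k=o(1)$. Outside this event, her run with $\cI_O$ is the same and her output is in $\cJ$ or infeasible. Averaged over $O$, her expected value is at most $k+o(k)$, while the expected optimum is at least $(1-\varepsilon)m$. Let $k\to\infty$ and then $\varepsilon\to0$.
\end{proof}

In this range the bound $n+p$ of~\cite{ABLLR} is therefore within $1$ of the best possible. For additive objectives the theorem is exactly tight; see the remark after Lemma~\ref{lem:charge}. If $n>p^2-p+1$, then $p\le\sqrt n+1$, and the trivial bound $n$ is already $(1-o(1))(n+p)$.

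\section{It Is Hard to Handle Non-Monotonicity Deterministically}

In both constructions of this section the objective is a multilinear polynomial of degree two in the indicator vector of $S$. Its quadratic coefficients are non-positive, so it is submodular.

\subsection{A Factor of Four with Many Opponents}

\begin{theorem}\label{thm:four}
For all $n,p\ge2$,
\[
\rdet(n,p)\ge\frac{n-1}{1/4+1/p+n/p^2}.
\]
In particular, $\rdet(n,p)\ge(4-o(1))n$ when $n\to\infty$ and $n=o(p^2)$.
\end{theorem}
\begin{proof}
Fix integers $L,C\ge2$, put $\eta=1/\sqrt L$, and let $k$ be a large multiple of $p^2$.

\smallskip\noindent\emph{The objective.}
The items form a forest with levels $M_1,\dots,M_L$. Level $1$ consists of $k$ groups of $n$ roots each. Every item at a level $j<L$ has $nC$ children, divided into $C$ groups of size $n$. Thus $m=\Theta(k)$. For a set $X$, write $X_j=X\cap M_j$. Define
\[
f(S)=\sum_{j=1}^L C^{1-j}\sum_{v\in S_j}\big(1-h_S(v)\big),
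\qquad
h_S(v)=\sum_{\substack{u\in S\\ u\text{ a proper ancestor of }v}}\eta(1-\eta)^{\mathrm{dist}(u,v)-1}.
\]
Since $h_S(v)\le1$, the function is non-negative.

A \emph{skeleton} $D$ is obtained by choosing one item from each group of roots and then, recursively, one item from each child group of a chosen item. It is a union of $k$ complete $C$-ary trees, and $|D_j|=t_j:=kC^{j-1}$. Let $V$ be the union of the groups that meet $D$, so that $|V_j|=nt_j$. All proper ancestors of items in $V$ belong to $D$. Hence $f$ is additive on $V\setminus D$, and
\begin{equation}\label{eq:opt}
f(V\setminus D)=(n-1)kL.
\end{equation}
The singleton values of the items in $D$ sum to $kL$, but only about a quarter of this can be realized. We prove the following lemma right after the theorem.

\begin{lemma}\label{lem:skeleton}
Every subset $S$ of a skeleton satisfies $f(S)\le kL(1/4+1/\sqrt L)$.
\end{lemma}

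The adversary builds a skeleton from the agent's own picks, one level at a time. Level $1$ is \emph{open} from the start. Level $j+1$ opens at the end of the round in which $D_j$ is completed. Note that $V_j$ is determined when level $j$ opens.

\smallskip\noindent\emph{The oracle.}
Put $\kappa_j=nt_j/p$ and $\sigma_j=nt_j/p^2$; both are integers. Let $\cP_j$ consist of $\emptyset$ and all sets $Q_j$ such that $Q$ is queried before level $j$ opens and $|Q_j|\le\kappa_j$. Define
\[
\cJ_j=\big\{X\subseteq M_j:\ |X|\le\kappa_j\text{ and }|X\setminus(V_j\cup P)|\le\sigma_j\text{ for some }P\in\cP_j\big\}.
\]
The oracle accepts $Q$ exactly when $Q_j\in\cJ_j$ for all $j$. It can decide this at the time of the query. If level $j$ is open, $\cJ_j$ is known. If not, the definition of $\cP_j$ makes $Q_j\in\cJ_j$ equivalent to $|Q_j|\le\kappa_j$.

\smallskip\noindent\emph{The opponents.}
To \emph{settle} a group of $V$ means to assign one of its items to $D$ and take all its other available items. This needs at most $n-1$ picks. The opponents respond to each turn of the agent as follows.
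\begin{enumerate}
\item If she picks from $M_j\setminus V_j$ for an open level $j$, they reply as in Lemma~\ref{lem:defend}. Here $W$ is the set of items of $M_j\setminus V_j$ available when the level opened, and the family is $\{P\cap W:P\in\cP_j\}$.
\item If she picks from an unsettled group of $V_j$ for an open level $j$, they settle this group, assigning her item to $D$.
\item In all other cases, including a pass, they settle in any way some unsettled group of $V_j$ at an open level $j$, if one exists.
\end{enumerate}
If $D$ is incomplete after the last query and the last pick, we complete it arbitrarily and open the remaining levels then.

\smallskip\noindent\emph{The constraint.}
By Lemma~\ref{lem:hit}, some set $H$ of $o(k)$ items meets every $Q_j$ for which $Q$ was queried and $|Q_j|>\kappa_j$. Let
\[
O=V\setminus(D\cup H),\qquad \cI_j=\cJ_j\cup2^{O_j},\qquad
\cI=\{S:S_j\in\cI_j\text{ for all }j\}.
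\]
These families are closed under taking subsets, and $\cI$ contains all accepted queries. If $Q$ was rejected, then $Q_j\notin\cJ_j$ for some $j$. Either $Q_j\not\subseteq V_j$, or $|Q_j|>\kappa_j$ and $Q_j$ meets $H$. In both cases $Q_j\not\subseteq O_j$, so $Q\notin\cI$. Thus $\cI$ agrees with all answers.

To show that $\cI$ is a $p$-system, it suffices to treat each level separately. Let $S$ block $T$ in $\cI_j$. Since $|T|\le nt_j=p\kappa_j$, we may assume $|S|<\kappa_j$. Then $S\in\cJ_j$, and any item of $V_j$ can be added to $S$. So if $T\subseteq O_j$, then $T\subseteq S$. Otherwise $|T|\le\kappa_j=p\sigma_j$, and we may assume $|S|<\sigma_j$. But then any item of $M_j$ can be added to $S$, and again $T\subseteq S$.

\smallskip\noindent\emph{The agent's value.}
Let $S$ be any feasible subset of her picks. We bound $|S_j\setminus D|$. Each pick in $M_j$ before level $j$ opens causes a group at an earlier level to be settled. There are therefore at most $t_1+\dots+t_{j-1}\le t_j/(C-1)$ such picks. After the level opens, all her picks in $V_j$ belong to $D$. It remains to count her later picks in $S_j\setminus V_j$. There are none if $S_j\subseteq O_j$. Otherwise all but $\sigma_j$ of them lie in a single $P\in\cP_j$, and by Lemma~\ref{lem:defend} there are at most $\sigma_j+\kappa_j/n+o(k)$ in total. Hence
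\[
|S_j\setminus D|\le t_j\Big(\frac1{C-1}+\frac1p+\frac n{p^2}\Big)+o(k).
\]
An item of level $j$ has marginal value at most $C^{1-j}=k/t_j$. Applying Lemma~\ref{lem:skeleton} to $S\cap D$ gives
\[
f(S)\le kL\Big(\frac14+\frac1{\sqrt L}+\frac1{C-1}+\frac1p+\frac n{p^2}\Big)+o(k).
\]
On the other hand, $O$ is feasible and $f(O)\ge(n-1)kL-o(k)$ by~\eqref{eq:opt}. Let $k\to\infty$ and then $L,C\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:skeleton}]
Choose a root-to-leaf path $v_1,\dots,v_L$ of the skeleton uniformly at random. Let $y_j\in\{0,1\}$ indicate whether $v_j\in S$. Put $h_1=0$ and $h_{j+1}=(1-\eta)h_j+\eta y_j$, so that $h_j=h_S(v_j)$ for $j\le L$. As $v_j$ is uniform on $D_j$,
\[
f(S)=k\,\E\sum_{j=1}^Ly_j(1-h_j).
\]
For $\phi(h)=h-h^2/2$ we have
\[
\phi(h_{j+1})-\phi(h_j)=\eta(y_j-h_j)(1-h_j)-\tfrac12\eta^2(y_j-h_j)^2.
\]
Since $h_j(1-h_j)\le1/4$ and $|y_j-h_j|\le1$, it follows that
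\[
y_j(1-h_j)\le\frac14+\frac{\phi(h_{j+1})-\phi(h_j)}\eta+\frac\eta2.
\]
Now $\phi(0)=0$ and $\phi\le1/2$, so the sum over $j$ is at most $L/4+1/(2\eta)+\eta L/2=L/4+\sqrt L$.
\end{proof}

\subsection{A Square-Root Loss with Few Opponents}

When $n$ is much smaller than $p$, the agent can collect many solutions' worth of items before competition matters. The next construction sets a deadline of $\ell$ solutions' worth of picks. A solution built from picks before the deadline loses a fraction of order $1/\ell$ through the damage they cause. A solution planned after the deadline loses a fraction of order $n\ell/p$, because the constraint now leaves room for the items that the opponents hold. The two losses balance at $\ell\approx\sqrt{p/n}$.

\begin{theorem}\label{thm:sqrt}
For $2\le n\le p$, we have $\rdet(n,p)\ge p+\frac14\sqrt{(n-1)p}$.
\end{theorem}
\begin{proof}
Put $x=\sqrt{(n-1)/p}$. If $x>1/4$, then $n-1\ge px/4$ and Theorem~\ref{thm:sum} gives the claim. So assume $x\le1/4$, which implies $p\ge16$. Let $\ell=\lfloor1/x\rfloor\ge4$. Fix an integer $C\ge p$, let $k\ge C$ be a large multiple of $p$, and put $K=C\ell k$.

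\smallskip\noindent\emph{The objective.}
There is a set $A$ of $(p+\ell)k$ items and, for each $a\in A$, a separate set $B_a$ of $p(C-2)$ items. For $X\subseteq A$ let $B_X=\bigcup_{a\in X}B_a$, and let $B$ be the union of all the $B_a$. Again $m=\Theta(k)$. Write $S^A=S\cap A$ and $S^B=S\cap B$, and define
\[
f(S)=|S^A|+\frac1{C\ell}\sum_{a\in A\setminus S}|S\cap B_a|.
\]

\smallskip\noindent\emph{Stage 1.}
In the first $\ell k$ rounds the opponents pick only from $A$, which is possible since $n\ell\le p+\ell$. The oracle accepts $Q$ exactly when $|Q^A|\le k$ and $|Q^B|\le K$. Let $\cP$ consist of $\emptyset$ and the sets accepted in this stage. Let $Z$ be the set of the $(n-1)\ell k$ items taken by the opponents. Choose $D\subseteq A\setminus Z$ of size $\ell k$ containing all the agent's picks from $A$ so far. Put
\[
k'=k-|Z|/p=(1-x^2\ell)k\ge3k/4.
\]
Then $k'$ is an integer, $|A\setminus D|=pk$, and $|A\setminus(D\cup Z)|=pk'$.

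\smallskip\noindent\emph{Stage 2.}
Let $W$ be the set of items still available. The opponents follow Lemma~\ref{lem:defend} for the sets $P^A\cap W$ and $P^B\cap W$ with $P\in\cP$. Define
\[
\cJ_A=\big\{X\subseteq A:\ |X|\le k,\text{ and either }|X\setminus Z|\le k'\text{ or }X\setminus Z\subseteq P\text{ for some }P\in\cP\big\}.
\]
The \emph{load} of a set $S$ is
\[
\Lambda(S)=|S^B|+\sum_{a\in S\cap D}\max\{0,\,C-|S\cap B_a|\}.
\]
In words, each $a\in S\cap D$ reserves $C$ places for the items it has made worthless. The load is non-decreasing, and one item raises it by at most $C$. Call $S$ \emph{light} if
\[
|S^B|\le K,\quad\text{and either }\Lambda(S)\le K\text{ or }\Lambda(S\setminus P^B)\le K/4\text{ for some }P\in\cP.
\]
The oracle now accepts $Q$ exactly when $Q^A\in\cJ_A$ and $Q$ is light. This rule agrees with the answers of Stage 1, since each $P\in\cP$ has $P^A\in\cJ_A$ and $\Lambda(P\setminus P^B)\le Ck\le K/4$.

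\smallskip\noindent\emph{The constraint.}
Count the output as a last query. By Lemma~\ref{lem:hit}, some set $H$ of $o(k)$ items meets every part $Q^A$ or $Q^B$ of a query that has at least $k/2$ items. Let $O=((A\setminus D)\cup B_D)\setminus H$, and define
\[
\cI_A=\cJ_A\cup2^{O^A},\qquad
\cI=\big\{S:\ S^A\in\cI_A,\text{ and either $S$ is light or }S^B\subseteq O\big\}.
\]
This family is closed under taking subsets, and it contains $O$ and all accepted queries. Let $Q$ be a rejected query. If $Q^A\notin\cJ_A$, then $|Q^A|>k'$, so $Q^A$ meets $H$ and is not in $\cI_A$. Otherwise $Q$ is not light, so $|Q^B|>K-Ck\ge k$ and $Q^B$ meets $H$. In both cases $Q\notin\cI$. Thus $\cI$ agrees with all answers. We prove the following lemma after the theorem.

\begin{lemma}\label{lem:psys}
The family $\cI$ is a $p$-system.
\end{lemma}

\noindent\emph{The agent's value.}
If her output $S$ is feasible, then it is accepted, so $S^A\in\cJ_A$ and $S$ is light. Each of the two terms of $f(S)$ is then at most $k$. We claim that one of them is at most $(1-x/2)k+o(k)$. Note that $S\cap Z=\emptyset$. At least one of the following cases applies.
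\begin{enumerate}
\item \emph{$|S^A|\le k'$.} The claim holds because $\ell\ge1/(2x)$.
\item \emph{$S^A\subseteq P$ for some $P\in\cP$, and $|S\cap D|\le k/2$.} Let $s$ be the number of items of $S^A$ picked in Stage 1. They lie in $D$, so $s\le k/2$. Also $|P^A\cap W|\le k-s$. By Lemma~\ref{lem:defend},
\[
|S^A|\le s+(k-s)/2+o(k)\le3k/4+o(k).
\]
\item \emph{$|S\cap D|>k/2$ and $\Lambda(S)\le K$.} Then $|S^B\setminus B_{S\cap D}|\le\Lambda(S)-C|S\cap D|\le K-Ck/2$. So the second term is at most $k-k/(2\ell)\le(1-x/2)k$.
\item \emph{$\Lambda(S\setminus P^B)\le K/4$ for some $P\in\cP$.} She takes at most $\ell k\le K/8$ items of $P^B$ in Stage 1 and at most $K/2+o(k)$ in Stage 2. Hence $|S^B|\le7K/8+o(k)$, and the second term is at most $7k/8+o(k)$.
\end{enumerate}
As $x/2\le1/8$, the claim follows, and $f(S)\le(2-x/2)k+o(k)$. Since $O\cap D=\emptyset$, we have $f(O)\ge pk+p(1-2/C)k-o(k)$. Letting $k\to\infty$ and then $C\to\infty$ shows that the ratio is at least $p/(1-x/4)\ge p+px/4$.
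\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:psys}]
We first show that $\cI_A$ is a $p$-system. Its members have at most $pk$ items. So if $X$ blocks $Y$ in $\cI_A$, we may assume $|X|<k$. If $|X\setminus Z|<k'$, any item of $A$ can be added to $X$, and $Y\subseteq X$. Assume therefore $|X\setminus Z|\ge k'$. If $Y\in\cJ_A$, then $|Y|\le k\le p|X|$. If both sets lie in $O$, then $Y\subseteq X$. In the remaining case $Y\subseteq O$ and $X\in\cJ_A$. Any item of $Z$ can then be added to $X$, so
\[
|Y|\le|X\cap Z|+|A\setminus(D\cup Z)|=|X\cap Z|+pk'\le p|X|.
\]

Now let $S$ block $T$ in $\cI$. If $\Lambda(S)\le K-C$, then $S$ stays light after any one item is added. Hence $T^B\subseteq S$, and $S^A$ blocks $T^A$ in $\cI_A$. This gives $|T|\le p|S|$.

Assume from now on that $\Lambda(S)>K-C$. Let $E=\{a\in S\cap D:|S\cap B_a|<C\}$ and $r=|D\setminus E|$. A member of $\cI_A$ has at most $k$ items in $D$, so $r\ge(\ell-1)k$. Since $\Lambda(S)=C|E|+|S^B\setminus B_E|$,
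\begin{equation}\label{eq:load}
|S^B\setminus B_E|>C(r-1)\ge K/2.
\end{equation}
If $T$ is light, then $|T|\le pk+K\le2K\le p|S|$. So let $T^B\subseteq O^B\subseteq B_D$. Then $|T|\le pk+p(C-2)\ell k\le pK$, and we may assume $|S^B|<K$.

Any item of $T\cap B_E$ can be added to $S$. This is clear if $S^B\subseteq O$. Otherwise $S$ is light, and it stays light because an item of $B_E$ changes neither $\Lambda(S)$ nor any $\Lambda(S\setminus P^B)$. Thus $T\cap B_E\subseteq S$. Using $k+C\le2r$ and~\eqref{eq:load}, we conclude that
\[
|T|\le|S\cap B_E|+pk+p(C-2)r\le|S\cap B_E|+pC(r-1)\le p|S|.\qedhere
\]
\end{proof}

\section{Matching Guarantees for Deterministic Policies}

From here on the agent may have any position in the order, and $O\subseteq M^-$ denotes a feasible set of value $\optm$. An item is a \emph{candidate} for a solution $S$ at a turn of the agent if it is available and can be added to the current $S$ without violating feasibility. All our analyses use the following variant of the mapping lemmas of~\cite{ABLLR}.

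\begin{lemma}\label{lem:charge}
Suppose that the agent picks at her first $s$ turns and passes afterwards. Let her picks at the turns in $R\subseteq\{1,\dots,s\}$ build a feasible solution $S$. Let $T$ be a union of $a\ge1$ feasible subsets of $M^-$, and for $e\in T$ let $r(e)$ be the last turn at which $e$ is a candidate for $S$. If $\lambda_1\ge\dots\ge\lambda_s\ge0$ and $\lambda_r=0$ for $r>s$, then
\[
\sum_{e\in T}\lambda_{r(e)}\le n\sum_{r=1}^s\lambda_r+(ap-1)\sum_{r\in R}\lambda_r.
\]
\end{lemma}
\begin{proof}
Every item of $T$ is a candidate at the first turn, so $r(e)$ is defined. Let $S^r$ be the solution after turn $r\le s$. We claim that
\[
|\{e\in T:r(e)\le r\}|\le nr+(ap-1)|S^r|.
\]
If $r$ is her final turn, then $|T|\le m\le nr$. Otherwise the counted items are not candidates at turn $r+1$. In each of the $a$ feasible sets, the items that lie in $S^r$ or cannot be added to it form a set blocked by $S^r$. This accounts for at most $ap|S^r|$ items. The other counted items have been picked since her first turn but are not in $S^r$, and there are at most $nr-|S^r|$ of them. Multiplying the claim by $\lambda_r-\lambda_{r+1}$ and summing over $r\le s$ proves the lemma.
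\end{proof}

For an additive objective, let $\lambda_r$ be the value of the $r$-th greedy pick. Then $f(\{o\})\le\lambda_{r(o)}$ for all $o\in O$, and the lemma gives $\optm\le(n+p-1)f(S)$. This matches Theorem~\ref{thm:sum}.

\subsection{Simultaneous Greedy Solutions}

The \emph{$\ell$-greedy policy} runs the simultaneous greedy algorithm~\cite{FHK,Han} inside the protocol. It maintains disjoint solutions $S_1,\dots,S_\ell$, initially empty. At each turn it maximizes $f(e\mid S_t)$ over all $t$ and all candidates $e$ for $S_t$. If the maximum is positive, it picks $e$ and adds it to $S_t$; otherwise it passes. It outputs the best solution. For $\ell=2$ this is essentially the policy of~\cite{ABLLR}.

\begin{theorem}\label{thm:sim}
For all $n,p\ge1$ and $\ell\ge2$, the $\ell$-greedy policy satisfies
\[
\sum_{t=1}^\ell f(S_t)\ge\frac{\ell-1}{p+n\ell}\,\optm.
\]
Consequently, $\rdet(n,p)\le\min\big\{4n+2p,\ p+3n+2\sqrt{n(n+p)}\big\}$.
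\end{theorem}
\begin{proof}
Let $\lambda_r$ be the gain at turn $r$, and put $F=\sum_tf(S_t)=\sum_r\lambda_r$. The gains are non-increasing, since marginal values do not increase and no new candidates appear. Fix $t$, and define $r(o)$ with respect to $S_t$. By the greedy rule and submodularity, $f(o\mid S_t)\le\lambda_{r(o)}$ for all $o\in O$. By~\eqref{eq:sub} and Lemma~\ref{lem:charge},
\[
f(O\cup S_t)\le f(S_t)+nF+(p-1)f(S_t).
\]
Summing over $t$ gives $\sum_tf(O\cup S_t)\le(p+n\ell)F$. Lemma~\ref{lem:sample}, applied to $X\mapsto f(O\cup X)$ and a uniformly random $S_t$, shows that the left side is at least $(\ell-1)f(O)$.

With $u=\ell-1$, the ratio of the best solution is at most
\[
\frac{\ell(p+n\ell)}{\ell-1}=p+2n+nu+\frac{n+p}u.
\]
Take $u=1$ or $u=\lceil\sqrt{(n+p)/n}\,\rceil$.
\end{proof}

Together with Theorems~\ref{thm:four} and~\ref{thm:sqrt}, this proves the first two deterministic entries of Table~\ref{tab}.

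\subsection{Planning Ahead When There Are Many Agents}

The term $n/p^2$ in Theorem~\ref{thm:four} reflects a real change in the problem. When $n$ is much larger than $p^2$, the agent can find in advance enough feasible sets to stand in for the unknown optimum. She can then charge each pick for the damage it does to these sets. Optimizing such an auxiliary function is in the spirit of non-oblivious local search~\cite{FW}.

\begin{theorem}\label{thm:plan}
For $n\ge\max\{2,p^2\}$, we have $\rdet(n,p)\le n+O(p\sqrt n)$.
\end{theorem}
\begin{proof}
Let $\ell=\lceil\sqrt n\,\rceil$ and $\theta=\ell/(n+\ell p-1)$. Note that $\theta\le2/3$ and $\theta=O(1/\sqrt n)$. Before her first pick, the agent simulates the $\ell$-greedy policy on $M^-$ without opponents. By Theorem~\ref{thm:sim} for one agent, she obtains disjoint feasible sets $T_1,\dots,T_\ell$ whose average value $v$ satisfies
\begin{equation}\label{eq:v}
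\ell v\ge\frac{\ell-1}{\ell+p}\,\optm.
\end{equation}
Let $T$ and $T'$ be independent uniform choices among these sets. The function
\[
g(X)=f(X)+\theta\,\E f(X\cup T)
\]
is submodular and can be evaluated exactly with $\ell+1$ queries. In the protocol she builds a single solution $S$. At each turn she adds a candidate of largest marginal value for $g$ if this value is positive, and passes otherwise.

Apply Lemma~\ref{lem:charge} to $T_1\cup\dots\cup T_\ell$, with her gains in $g$ as the $\lambda_r$. As the sets are disjoint, \eqref{eq:sub} gives
\[
\E g(S\cup T')-g(S)\le\frac1\ell\sum_{t=1}^\ell\sum_{e\in T_t\setminus S}g(e\mid S)\le\frac{g(S)-g(\emptyset)}\theta.
\]
With $a_1=\E f(S\cup T)$ and $a_2=\E f(S\cup T\cup T')$, this reads
\[
a_1+\theta a_2-f(S)-\theta a_1\le\frac{f(S)}\theta+a_1-v.
\]
The terms $a_1$ on the two sides cancel. By non-negativity and submodularity, $a_2\ge0$ and $a_1\le f(S)+v$. Hence $(1-\theta)v\le(1+\theta+1/\theta)f(S)$. Combining this with~\eqref{eq:v},
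\[
\optm\le(n+\ell p-1)\cdot\frac{\ell+p}{\ell-1}\cdot\frac{1+\theta+\theta^2}{1-\theta}\cdot f(S).
\]
The first factor is $n(1+O(p/\sqrt n))$ and the next two are $1+O(p/\sqrt n)$. Since $p\le\sqrt n$, their product is $n+O(p\sqrt n)$.
\end{proof}

\section{Removing the Factor of Four via Randomness}

Both deterministic lower bounds tailor the constraint to the agent's picks. Private randomness prevents this. Let $q=n+p-1$ and $\tau=1-(q+1)^{-1/q}$, and define
\[
\psi(u)=\frac{q+1-(1-u)^{-q}}q\quad\text{for }0\le u\le\tau,\qquad\psi(u)=0\quad\text{for }\tau<u\le1.
\]
This function is continuous and non-increasing, with $\psi(0)=1$ and $\psi(\tau)=0$.

The \emph{discounted greedy policy} draws an independent uniform $U_e\in[0,1]$ for every item and sets $w_e=\psi(U_e)$. It builds a single solution $S$. At each turn it finds a candidate of largest \emph{score} $w_ef(e\mid S)$, breaking ties in a fixed order. It picks this candidate if the score is positive, and passes otherwise.

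\begin{theorem}\label{thm:rand}
For all $n,p\ge1$, the discounted greedy policy has ratio at most $(n+p)^{1+1/(n+p-1)}$. This is $n+p+\ln(n+p)+o(1)$ as $n+p\to\infty$.
\end{theorem}
\begin{proof}
Let $\lambda_r$ be the score of the item picked at turn $r$, or $0$ for a pass. These numbers are non-increasing. Let $\gamma_e$ be the marginal value of $e\in S$ when it was picked, and put $\gamma_e=0$ for $e\notin S$. For $o\in O$ define
\[
c_o=\lambda_{r(o)}+q(1-w_o)\gamma_o\ge0.
\]
Lemma~\ref{lem:charge} gives $\sum_{o\in O}\lambda_{r(o)}\le q\sum_{e\in S}w_e\gamma_e$. Therefore
\begin{equation}\label{eq:c}
\sum_{o\in O}c_o\le q\sum_{e\in S}\gamma_e=qf(S).
\end{equation}

We claim that $\E c_o\ge\E f(o\mid S)$ for each $o\in O$. Condition on all $U_e$ with $e\ne o$ and on the opponents' coins. Consider the reference run with $w_o=0$. Let $S^0$ be its final solution, let $\lambda^0$ be its value of $\lambda_{r(o)}$, and put $\mu=f(o\mid S^0)$. The opponents observe only picks, so for any $U_o$ the run agrees with the reference run until the agent picks $o$, if she ever does. Since $\psi$ is non-increasing, there is a threshold $z\in[0,\tau]$ such that she picks $o$ when $U_o<z$ and does not when $U_o>z$. In particular, $\E f(o\mid S)=(1-z)\mu$, and we may assume $\mu>0$.

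If $U_o<z$, she adds $o$ to a subset of $S^0$, so $\gamma_o\ge\mu$. Also $\lambda_{r(o)}=w_o\gamma_o$, which gives $c_o\ge(q-(q-1)w_o)\mu$.

If $U_o>z$, then $c_o=\lambda^0$. At its last turn as a candidate, $o$ had score at least $\psi(U_o)\mu$ and was not picked. Hence $\lambda^0\ge\psi(u)\mu$ for all $u>z$, and $\lambda^0\ge\psi(z)\mu$ by continuity. Altogether,
\[
\E c_o\ge\mu\Big[(1-z)\psi(z)+\int_0^z\big(q-(q-1)\psi(u)\big)\,du\Big].
\]
The bracket equals $1$ at $z=0$, and its derivative on $(0,\tau)$ is $(1-z)\psi'(z)+q-q\psi(z)=-1$. So it equals $1-z$, which proves the claim.

By~\eqref{eq:sub}, the claim and~\eqref{eq:c}, we have $\E f(O\cup S)\le(q+1)\E f(S)$. An item $e$ can enter $S$ only if $U_e<\tau$, so Lemma~\ref{lem:sample} gives $\E f(O\cup S)\ge(1-\tau)\optm$. The ratio is at most $(q+1)/(1-\tau)=(q+1)^{1+1/q}$.
\end{proof}

With Theorem~\ref{thm:sum} and the trivial bound $n$, this proves the last row of Table~\ref{tab}. In particular, $\rdet/\rrand\to4$ when $p=o(n)$ and $n=o(p^2)$. For two agents, $\rdet(2,p)=p+\Theta(\sqrt p)$ while $\rrand(2,p)=p+O(\log p)$.

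\section{Discussion and Open Questions}

For efficient policies in the Round-Robin protocol, the losses from competition and computation add up to first order. Non-monotonicity costs a randomized agent only a lower-order term. It costs a deterministic agent a factor of $4$ when $n$ lies well between $p$ and $p^2$, and a factor of $1+o(1)$ when $n$ lies well outside that interval. Three questions remain open.

\smallskip\noindent\emph{The transitions.}
Our bounds do not determine the leading constant of $\rdet$ when $n=\Theta(p)$ or $n=\Theta(p^2)$.

\smallskip\noindent\emph{Lower-order terms.}
For $2\le n\le p^2-p+1$, the optimal ratio for monotone objectives lies between $n+p-1$ and $n+p$. We do not know its exact value, nor whether the logarithmic term in Theorem~\ref{thm:rand} is needed against adaptive opponents.

\smallskip\noindent\emph{More structured constraints.}
Our lower bounds use general $p$-systems, and we do not claim them for intersections of $p$ matroids. Does determinism cost a constant factor for that class as well?

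\end{document}
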